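# Mesh-Independent Nested Iteration for Non-Lipschitz Dead Core Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion with an absorption rate that behaves like $u^p$, $0<p<1$, can produce a dead core, a region in which the solution vanishes. Newton's method can be applied to a Lipschitz reformulation of the discrete equations, but it slows down as the mesh is refined. Fowler and Kelley observed in one dimension that nested iteration removes this effect.

In this paper we prove mesh independence in every dimension, for Newton's method with exact linear solves applied to the Jacobi reformulation of a monotone second order difference scheme. We assume concave absorption, smooth nonnegative data, and a free boundary that does not meet the fixed boundary. No regularity of the free boundary is required. Starting from a sufficiently fine coarsest mesh, a fixed number of steps per level gives the accuracy of the discretization. Further steps converge with order $\min(2,1/p)$, with constants that do not depend on the mesh. The proof rests on a weighted estimate of the discretization error, which also shows that $u^{1-p}$ is computed to second order.

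**Key words.** Nested iteration, Mesh independence, Non-Lipschitz equations, Free boundaries, Newton's method

**AMS subject classifications.** 65H10, 65N06, 65N15, 65N55, 35R35

## 1. Introduction

In this paper we prove that nested iteration makes Newton's method mesh independent for a class of free boundary problems

$$-Lu+\phi(x,u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\qquad u\ge0. \tag{1.1}$$

Here $L$ is elliptic, and $\phi(x,\cdot)$ is increasing, concave, and behaves like $t^p$ near $t=0$, with $0<p<1$.

The equation $-u''+\lambda u^p=0$ is the test problem in the work of Fowler and Kelley [8] on pseudo-transient continuation for nonsmooth equations. They found that the middle phase of the iteration lengthens under refinement, and that the iteration count stays roughly constant if each mesh is started from the solution on the previous one. They also pointed out the absence of a general proof of mesh independence.

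The known mesh independence principles, smooth [1, 4] or semismooth [10], require a Newton iteration that converges in a ball of fixed radius. For (1.1) the difficulty is real. The iteration we study moves the edge of the dead core inward by at most one stencil width per step. We show in §5.1 that an initial error as small as $h^2$ in the maximum norm can persist for a number of steps of order $h^{-p}$. Second order accuracy of the coarse mesh solution therefore does not explain the observation.

The explanation is that the discretization error is much smaller than $h^2$ near the free boundary. Set

$$\beta=\frac2{1-p},\qquad q=\min(2,1/p),\qquad r=u^{1/\beta},\qquad \rho=r+h, \tag{1.2}$$

and let $U$ be the discrete solution. Suppose that the data are smooth, $f,g\ge0$, the free boundary does not meet $\partial\Omega$, and the scheme is monotone and of second order (Assumptions 2.1 and 2.2). For small $h$ we prove the following.

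1. At every node, $|U-u|\le Ch^2\rho^{\beta-2}$ (Theorem 3.4).
2. There is $n_*$, independent of $h$, such that nested iteration with $n_*$ Newton steps per level, followed by $k$ more steps on the last level, gives a vector $v$ with
$$|v-U|\le 2^{-q^k}h^2\rho^{\beta-2}$$
(Theorem 4.4). No damping or regularization is used.
3. With linear interpolation and a fixed number of Jacobi sweeps, one linear solve per level is enough to reach the accuracy of the discretization (Theorem 4.4).

If $g>0$, the condition on the free boundary holds automatically, and nothing is assumed about the solution. In particular the dead core may have singular points or empty interior. We know of no earlier proof of mesh-independent superlinear convergence for these problems.

Our auxiliary variable is $Du+\phi(u)$, where $D$ is the diagonal of the difference operator, whereas [8] uses $u^p$. The theorems concern the former choice. We count linear solves and do not analyze a linear solver. The constants depend on $p$, and the obstacle problem, $p=0$, is not covered.

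In §2 we review earlier work and describe the setting. We prove the error estimate in §3 and the convergence results in §4. Examples are in §5.

## 2. Previous results and setting

Inequalities, products, and quotients of grid functions are taken node by node. The letters $c$ and $C$ denote positive constants that may depend on the problem and the scheme, but not on $h$. We write $a\asymp b$ if $ca\le b\le Ca$. The closed ball of radius $R$ about $x$ is $\mathcal B(x,R)$. We often omit the argument $x$ of $\phi$, and we use the identity $\beta p=\beta-2$ without comment.

### 2.1. Dead core problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, and let

$$L=\sum_{i,j}a_{ij}(x)\partial_i\partial_j+\sum_i a_i(x)\partial_i .$$

For a solution $u$ of (1.1), let $P=\{x\in\bar\Omega\mid u(x)>0\}$. The free boundary is $\Gamma=\bar P\setminus P$.

**Assumption 2.1.**

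1. $L$ is uniformly elliptic. Its coefficients, $f$, and $g$ are smooth on $\bar\Omega$, and $f,g\ge0$.
2. $\phi$ is smooth on $\bar\Omega\times(0,\infty)$, with $\phi_t>0$, $\phi_{tt}\le0$, and $\phi(x,0)=0$.
3. For some $p\in(0,1)$, $t\phi_t/\phi\to p$ uniformly in $x$ as $t\to0$. For $0<t\le1$ and all $\alpha,k$,
$$\phi\ge ct^p,\qquad |\partial_x^\alpha\partial_t^k\phi|\le C_{\alpha,k}\,t^{p-k}.$$
4. $\Gamma\cap\partial\Omega=\emptyset$.

Under parts 1–3, comparison and Schauder theory [9] give a unique solution $u\in C^2(\bar\Omega)$. For $t$ in a bounded interval, $\phi\asymp t^p$ and $\phi_t\asymp t^{p-1}$. Part 4 says that near each point of $\partial\Omega$ the solution is either positive or identically zero.

The regularity theory for $\Delta u=u^p$ is developed by Alt and Phillips [2]. Discretizations are analyzed by Aziz, Stephens, and Suri [3], Barrett and Shanahan [5], and Nochetto [11]. That work includes finite elements, which we do not treat, and its error bounds are unweighted. An unweighted bound of order $h^2$, combined with nondegeneracy as in [11], locates $P$ to within $O(h^{1-p})$. Corollary 3.5 gives $O(h)$.

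### 2.2. Difference schemes

Let $\Omega_h\subset\Omega$ be a finite set of nodes. For $x\in\Omega_h$ let

$$L_hv(x)=\sum_{x'\ne x}\alpha(x,x')\,(v(x')-v(x)),$$

where the sum is over finitely many $x'\in\Omega_h\cup\partial\Omega$.

**Assumption 2.2.** There is $C_0$, independent of $h$, with the following properties. Every point of $\Omega$ is within $C_0h$ of a node. The weights $\alpha(x,x')$ are nonnegative and vanish if $|x-x'|>C_0h$. Their sum $D(x)$ lies between $h^{-2}/C_0$ and $C_0h^{-2}$. Each node is of one of two kinds.

1. At a *regular node*, for all $v\in C^4(\mathcal B(x,C_0h))$,
$$|L_hv(x)-Lv(x)|\le C_0h^2\max_{1\le k\le4}\ \sup_{\mathcal B(x,C_0h)}|\nabla^kv| .$$
2. At an *edge node*,
$$\sum_{x'\in\partial\Omega}\alpha(x,x')\ge h^{-2}/C_0,\qquad \sum_{x'}\alpha(x,x')(x'-x)=0 .$$

An example is the $(2d+1)$-point Laplacian with the classical linear interpolation at a curved boundary. If an arm of the stencil leaves $\Omega$, one interpolates linearly along that grid line, using the boundary crossing. Then $L_hv(x)$ is $h^{-2}$ times the interpolant minus $v(x)$.

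Define

$$Bv(x)=\sum_{x'\in\Omega_h}\alpha(x,x')v(x'),\qquad A=D-B,\qquad b(x)=f(x)+\sum_{x'\in\partial\Omega}\alpha(x,x')g(x') .$$

The discrete problem is

$$AU+\phi(U)=b,\qquad U\ge0. \tag{2.1}$$

We have $b\ge0$, and $Av\ge-L_hv$ for every nonnegative function $v$ on $\bar\Omega$. In particular $A1\ge0$. Since $\phi$ is strictly increasing, the difference of two solutions of (2.1) cannot have a positive maximum. Hence there is at most one solution.

### 2.3. Newton's method

Lipschitz reformulations of (2.1) are used by Chen [7] and in [8]. We use the one given by nonlinear Jacobi preconditioning, which was studied by Brenner [6].

At each node, let $J(y)$ be the solution $t\ge0$ of $Dt+\phi(t)=y$ if $y>0$, and let $J(y)=0$ if $y\le0$. The function $J$ is convex and continuously differentiable, and $0\le J'<1/D$. For $y>0$ and $t=J(y)$,

$$J'(y)=\frac1{D+\phi_t(t)},\qquad J''(y)=\frac{-\phi_{tt}(t)}{(D+\phi_t(t))^3}. \tag{2.2}$$

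Problem (2.1) is equivalent to the system $y=b+Bv$, $v=J(y)$, and so to

$$v=S(v):=J(b+Bv).$$

The map $S$ is one Jacobi sweep, and it preserves order. The Newton iterate $v_+=N(v)$ for this equation is defined by

$$v_+=S(v)+J'(y)B(v_+-v),\qquad y=b+Bv. \tag{2.3}$$

The matrix $J'(y)B$ is nonnegative with row sums less than one. Therefore $I-J'(y)B$ has a nonnegative inverse, and the step is always defined.

The next lemma is a case of the monotone Newton theorem [12]; see also [6].

**Lemma 2.3.** *Let $U$ solve (2.1), let $v_0$ be arbitrary, and let $v_{n+1}=N(v_n)$. Then $v_n\to U$, and*

$$v_n\le S(v_n)\le v_{n+1}\le U\qquad\text{for } n\ge1.$$

*Proof.* By convexity, $S(v')\ge S(v)+J'(y)B(v'-v)$ for all $v'$. Taking $v'=v_+$ gives $S(v_+)\ge v_+$. Taking $v'=U$ and $y^*=b+BU$ gives

$$(I-J'(y)B)(U-v_+)=\mathcal R:=J(y^*)-J(y)-J'(y)(y^*-y)\ge0, \tag{2.4}$$

so $v_+\le U$. If $S(v)\ge v$, then $(I-J'(y)B)(v_+-v)=S(v)-v\ge0$. Hence $v_+\ge v$, and then $v_+\ge S(v)$ by (2.3). The sequence therefore increases to a fixed point of $S$, which must be $U$. $\square$

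The lemma gives no rate. For the obstacle problem, Papadopoulos and Hintermüller [13] prove that the corresponding active set method releases nodes one layer at a time. They report numerically that grid sequencing prevents the resulting growth in the iteration count.

## 3. Accuracy of the difference scheme

Assumptions 2.1 and 2.2 are in force from here on. We use the weights

$$w_m=h^{\beta-m}\rho^m,$$

which increase with $m$, and the norms

$$\|v\|_{h,1}=\max_{\Omega_h}\frac{|v|}{h\rho^{\beta-1}},\qquad \|v\|_{h,2}=\max_{\Omega_h}\frac{|v|}{h^2\rho^{\beta-2}} .$$

Thus $\|v\|_{h,1}\le\|v\|_{h,2}$. A displacement of the solution by a bounded number of cells has bounded size in the first norm.

### 3.1. Growth and regularity

For $\Delta u=u^p$ the first lemma is classical [2]. We give the scaling argument because we need it with a source term.

**Lemma 3.1.** *The function $r$ is Lipschitz continuous on $\bar\Omega$, and for every $k$*

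$$|\nabla^ku|\le C_k\,r^{\beta-k}\quad\text{in }P. \tag{3.1}$$

*Proof.* Fix $R_0\in(0,1]$ with $\operatorname{dist}(\Gamma,\partial\Omega)\ge3R_0$. It suffices to prove (3.1) at points $x\in P$ with $\operatorname{dist}(x,\Gamma)<R_0$ and $r(x)<R_0$. The rest of $P$ is a compact set on which $u$ is positive and smooth. For $R\le R_0$, write $\mathcal B_R=\mathcal B(x,R)$ and $H(R)=\sup_{\mathcal B_R}u$.

We begin with the source. Let $\mu=\sup_{\mathcal B_{R/4}}f$. Approximate $f$ by a Taylor polynomial of degree greater than $\max(k,\beta)$. Equivalence of norms on polynomials gives

$$R^k\sup_{\mathcal B_R}|\nabla^kf|\le C_k(\mu+R^\beta).$$

Suppose $\mu\ge R^\beta$. Then $f\ge\mu/2$ on a ball of radius $cR$ inside $\mathcal B_{R/2}$. Let $v$ solve $-Lv=f$ in $\mathcal B_R$ with zero boundary values. Comparison with a paraboloid on the small ball, followed by the weak Harnack inequality [9, Theorem 9.22], gives $v(x)\ge c\mu R^2$. The maximum principle gives $v\le u+CR^2H(R)^p$. So, whether or not $\mu\ge R^\beta$,

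$$R^{k+2}\sup_{\mathcal B_R}|\nabla^kf|\le C_k\big(u(x)+R^2H(R)^p+R^\beta\big). \tag{3.2}$$

The Harnack inequality [9, Theorems 9.20 and 9.22] states that $H(R/2)\le C(u(x)+R^2\sup_{\mathcal B_R}|Lu|)$. Hence

$$H(R/2)\le C_*\big(u(x)+R^2H(R)^p+R^\beta\big).$$

Choose $K\ge R_0^{-\beta}\max u$ with $2^\beta C_*(1+K^p)\le K$. If $H(R)\le K(u(x)+R^\beta)$, then $R^2H(R)^p\le K^p(u(x)+R^\beta)$, because $R^2=(R^\beta)^{1-p}$. It follows that $H(R/2)\le K(u(x)+(R/2)^\beta)$. Induction from $R_0$ gives $H(R)\le C(u(x)+R^\beta)$ for all $R\le R_0$.

Now take $R=r(x)$. The function $\tilde u(\xi)=R^{-\beta}u(x+R\xi)$ is bounded on the unit ball, and $\tilde u(0)=1$. It solves a uniformly elliptic equation with the bounded right side

$$R^{2-\beta}\big(\phi(x+R\xi,R^\beta\tilde u)-f(x+R\xi)\big).$$

By the interior gradient estimate, $\tilde u\ge1/2$ on a ball of fixed radius. On that ball the right side is a smooth function of $(\xi,\tilde u)$, with uniform bounds by Assumption 2.1 and (3.2). Schauder estimates bound every derivative of $\tilde u$ at $0$, which is (3.1).

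The case $k=1$ bounds $\nabla r$ in $P$. Since $r$ is continuous and vanishes off $P$, it is Lipschitz continuous. $\square$

It follows that $\nabla u$ and $\nabla^2u$ vanish off $P$, that $f\le Cr^{\beta-2}$, and that $\rho(x)\asymp\rho(x')$ when $|x-x'|\le C_0h$. We extend $u$ smoothly a short distance across $\partial\Omega$, by zero where it vanishes, so that the bounds on $u$ hold on all the balls in Assumption 2.2.

### 3.2. Barriers

The truncation error has size $h^2r^{\beta-4}$. We therefore need a supersolution of the linearized equation of size $r^{\beta-2}$, with a margin of size $r^{\beta-4}$.

For $\Delta u=u^p$, the function $u^p=r^{\beta-2}$ is a supersolution, but its margin is proportional to $|\nabla u|^2$. There is no lower bound for that quantity near a singular point of $\Gamma$. We correct this with a gradient term, as in Bernstein's method: where the gradient and the source are small, the equation forces the Hessian to be large.

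**Lemma 3.2.** *There are $\gamma\in(\beta-2,\beta-1]$, $\kappa\in(0,1)$, and $r_1>0$ with the following property. For $m\in\{\beta-2,\gamma\}$ there is a function $W$ on $\bar\Omega$ such that $r^m/2\le W\le r^m$, $|\nabla^kW|\le Cr^{m-k}$ in $P$ for $k\le4$, and*

$$-LW+\kappa\,\phi_t(u)W\ge c\,r^{m-2}\quad\text{where }0<r<r_1. \tag{3.3}$$

*Proof.* In $P$, the functions

$$z=|\nabla u|^2r^{2-2\beta},\qquad \zeta=f\,r^{2-\beta}$$

are nonnegative and bounded. Let $m=\beta s$ with $p\le s\le(1+p)/2$. The constants below are uniform in $s$. By ellipticity,

$$L(u^s)=su^{s-1}(\phi-f)-s(1-s)u^{s-2}\sum a_{ij}\partial_iu\,\partial_ju\le su^{s-1}\phi-c_1(z+\zeta)r^{m-2}. \tag{3.4}$$

Let $Q=r^mz=r^{m+2-2\beta}|\nabla u|^2$. One term in the expansion of $LQ$ is

$$2r^{m+2-2\beta}\sum_{i,j,k}a_{ij}\,\partial_i\partial_ku\,\partial_j\partial_ku .$$

Every other term contains a factor $\nabla u$, and by (3.1) is at most $C\sqrt z\,r^{m-2}$ in absolute value. The equation gives

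$$c\,r^{2\beta-4}\le\phi^2=(Lu+f)^2\le C|\nabla^2u|^2+C(z+\zeta)r^{2\beta-4}.$$

Combining these facts and applying Young's inequality to $\sqrt z$, we obtain

$$LQ\ge\big(c_2-C_2(z+\zeta)\big)r^{m-2}. \tag{3.5}$$

Also $\phi_t(u)Q\le C_3z\,r^{m-2}$.

Fix $\epsilon>0$ with $\epsilon(C_2+C_3)\le c_1$ and $\epsilon z\le1/2$. Put $W=u^s-\epsilon Q$ in $P$ and $W=0$ elsewhere. The bounds on $W$ and its derivatives follow from this choice and (3.1). For $0<\kappa\le1$, (3.4) and (3.5) give

$$-LW+\kappa\phi_tW\ge\Big(\kappa\frac{u\phi_t}{\phi}-s\Big)u^{s-1}\phi+\epsilon c_2\,r^{m-2}.$$

Here $u^{s-1}\phi\le Cr^{m-2}$, and $u\phi_t/\phi\to p$ as $r\to0$. So (3.3) holds whenever $1-\kappa$, $s-p$, and $r_1$ are small enough. We take $s=p$ and one value $s=\gamma/\beta>p$. $\square$

The larger exponent $\gamma$ will be needed in §4.2.

Decrease $r_1$ so that $r>r_1$ on the compact set $\partial\Omega\cap P$. Since $|\phi_{tt}|\le Ct^{p-2}$ and $\phi_t\ge ct^{p-1}$, we can fix $\eta\in(0,1]$ such that

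$$\phi_t((1+2\eta)t)\ge\kappa\,\phi_t(t)\quad\text{for }0<t\le\max u .$$

For $\Lambda\ge1$ and $h\le1/\Lambda$, set

$$\bar u=(1+\eta)u+(\Lambda h)^\beta,\qquad a_\Lambda=\phi_t(\bar u)\asymp(r+\Lambda h)^{-2}.$$

By concavity, every slope of $\phi$ on $[0,\bar u]$ is at least $a_\Lambda$.

**Lemma 3.3.** *There are $h_1,c,C>0$, independent of $\Lambda$, with the following property. For $m\in\{\beta-2,\gamma\}$ and $h\le\min(h_1,1/\Lambda)$ there is a grid function $Z_m$ such that*

$$c\,w_m\le Z_m\le C\big(w_m+\Lambda^{\max(m,2)}h^\beta\big) \tag{3.6}$$

*and*

$$(A+a_\Lambda)Z_m\ge\begin{cases}w_m/\rho^2&\text{at all nodes,}\\ w_m/h^2&\text{at edge nodes.}\end{cases} \tag{3.7}$$

*Proof.* Let $\theta=\frac12(r_1/2)^m$ and $Y=\min(W,\theta)$. Then $Y\asymp r^m$, and $Y=\theta$ where $r\ge r_1/2$. For small $h$, each edge node lies, together with its stencil, either in $\{r>r_1/2\}$ or in $\{r=0\}$.

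Let $K\ge\eta^{-1/\beta}$ be a large constant. We consider three kinds of nodes.

*(i) $r\ge Kh$ and $W\le\theta$.* Then $0<r\le r_1/2$, so the node is regular. Since $Y\le W$ with equality at the node, $L_hY\le L_hW$. For large $K$, $r$ varies by at most a factor of two on $\mathcal B(x,C_0h)$, and

$$|L_hW-LW|\le Ch^2r^{m-4}\le CK^{-2}r^{m-2}.$$

We fix $K$ so that (3.3) gives $AY+\kappa\phi_t(u)Y\ge c\rho^{m-2}$. In particular $AY\ge-C\rho^{m-2}$. If $r\ge K\Lambda h$, then $\bar u\le(1+2\eta)u$ and $a_\Lambda\ge\kappa\phi_t(u)$. In that case $(A+a_\Lambda)Y\ge c\rho^{m-2}$.

*(ii) $r\ge Kh$ and $W>\theta$.* Here $Y$ takes its maximum value, so $AY\ge0$. Also $\rho\asymp1$ and $a_\Lambda\ge c$. Hence $(A+a_\Lambda)Y\ge c\rho^{m-2}$.

*(iii) $r<Kh$.* On the stencil $Y\le Ch^m$, so $AY\ge-Ch^{m-2}\ge-C\rho^{m-2}$.

Thus $(A+a_\Lambda)(h^{\beta-m}Y)$ is at least $c\,w_m/\rho^2$ where $r\ge K\Lambda h$, and at least $-Cw_m/\rho^2$ elsewhere. Where $r<K\Lambda h$,

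$$a_\Lambda\Lambda^{\max(m,2)}h^\beta\ge c\,\Lambda^{\max(m-2,0)}h^{\beta-2}\ge c\,w_m/\rho^2 .$$

Since $A1\ge0$, the function

$$Z_m=C'h^{\beta-m}Y+C''\Lambda^{\max(m,2)}h^\beta$$

satisfies (3.6) and the first line of (3.7), if we choose $C'$ and then $C''$ large enough.

At an edge node with $r=0$ we have $\rho=h$, and the two lines of (3.7) agree. At any other edge node $AY\ge\theta h^{-2}/C_0$, which gives the second line for large $C'$. $\square$

Young's inequality bounds any fixed multiple of $w_{\beta-1}$ by $\eta u+Ch^\beta$. Moreover $\max(\beta-2,2)<\beta$. So (3.6) implies that for each $M$ we can choose $\Lambda$ such that

$$u+M\,(w_{\beta-1}+Z_{\beta-2})\le\bar u\qquad\text{for } h\le\min(h_1,1/\Lambda). \tag{3.8}$$

Once $\Lambda$ is fixed, $Z_m\asymp w_m$.

### 3.3. The error estimate

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold. For all sufficiently small $h$, (2.1) has a unique solution $U$, and at every node*

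$$|U-u|\le Ch^2\rho^{\beta-2},\qquad |U^{1-p}-u^{1-p}|\le C_1h^2. \tag{3.9}$$

*Proof.* The truncation error is

$$\tau=Au+\phi(u)-b=Lu-L_hu .$$

Let $K$ be a large constant. At a regular node with $r\ge Kh$, (3.1) gives $|\tau|\le Ch^2\rho^{\beta-4}$. At a node with $r<Kh$, both $Lu$ and $L_hu$ are $O(h^{\beta-2})$, so the same bound holds. At the remaining edge nodes $\rho\asymp1$, and Taylor's theorem gives $|\tau|\le C$.

By (3.7) there is a constant $C_\tau$, independent of $\Lambda$, such that $e=C_\tau Z_{\beta-2}$ satisfies

$$(A+a_\Lambda)e\ge|\tau| .$$

Use (3.8) to fix $\Lambda$ with $u+e\le\bar u$. Then

$$A(u+e)+\phi(u+e)\ge b+\tau+(A+a_\Lambda)e\ge b .$$

Next let $v=\max(u-e,0)$. Where $v>0$,

$$Av+\phi(v)\le A(u-e)+\phi(u)-a_\Lambda e\le b .$$

Where $v=0$, $Av+\phi(v)=-Bv\le0\le b$.

These inequalities say that $v\le S(v)$ and $S(u+e)\le u+e$. So $S^n(v)$ increases to a solution $U$ with $|U-u|\le e$. This proves the first bound.

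If $r\ge h$, then $|U^{1-p}-u^{1-p}|\le u^{-p}|U-u|\le Ch^2$. If $r<h$, then $U^{1-p}$ and $u^{1-p}$ are both $O(h^2)$. $\square$

If $f=0$ near $\Gamma$, the solution has the standard nondegeneracy property

$$\max_{\partial\mathcal B(x,R)}r\ge cR\qquad\text{for }x\in\bar P\text{ near }\Gamma\text{ and small }R. \tag{3.10}$$

To see this, let $v=c'|\cdot-x|^\beta$, which satisfies $Lv\le\phi(v)$ for small $c'$. If $u\le v$ on the sphere, comparison gives $u(x)=0$. This proves (3.10) for $x\in P$, and continuity extends it to $\bar P$.

**Corollary 3.5.** *Assume in addition that $f=0$ near $\Gamma$. Let $P_h$ be the set of nodes where $U^{1-p}>C_1h^2$. For small $h$, $P_h\subset P$, and every point of $P$ is within $Ch$ of $P_h$.*

*Proof.* Since $u^{1-p}=r^2$, (3.9) shows that $P_h\subset P$ and that $P_h$ contains every node with $r^2>2C_1h^2$. For a large constant $K$, the node nearest to any point with $r\ge Kh$ is therefore in $P_h$. A point of $P$ with $r<Kh$ is near $\Gamma$ when $h$ is small. By (3.10), it is within $Ch$ of a point with $r\ge Kh$. $\square$

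## 4. Convergence of nested iteration

Theorem 3.4 shows that the error in an interpolated coarse mesh solution is bounded in our norms. It need not be small, so a local convergence theorem is not enough.

We use the gap between the two norms. A Newton step converts a small error in $\|\cdot\|_{h,1}$ into a small error in $\|\cdot\|_{h,2}$. Jacobi sweeps convert a bounded error in $\|\cdot\|_{h,2}$ into a small error in $\|\cdot\|_{h,1}$. By Lemma 2.3, every Newton step after the first does at least as well as a sweep.

In this section constants may depend on the bound $M$ for the initial error. For fixed $\Lambda$, let

$$T=(D+a_\Lambda)^{-1}B .$$

Since $D+a_\Lambda\le Ch^{-2}$, Lemma 3.3 gives

$$Z_m-TZ_m=\frac{(A+a_\Lambda)Z_m}{D+a_\Lambda}\ge c\,\frac{h^2}{\rho^2}\,Z_m,\qquad m\in\{\beta-2,\gamma\}. \tag{4.1}$$

### 4.1. Local phase

**Lemma 4.1.** *For each $M$ there is $C_M$ such that, for all sufficiently small $h$, $\|v-U\|_{h,1}\le M$ implies*

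$$\|N(v)-U\|_{h,2}\le C_M\|v-U\|_{h,1}^q .$$

*Proof.* Let $E=\|v-U\|_{h,1}$, $y=b+Bv$, and $y^*=b+BU$. Then

$$|y-y^*|\le CE\,h^{-1}\rho^{\beta-1}. \tag{4.2}$$

Let $y'$ lie between $y$ and $y^*$, and let $t=J(y')$. Since $J'<1/D$, Theorem 3.4 gives

$$|t-u|\le C(M+1)\,h\rho^{\beta-1}. \tag{4.3}$$

By (3.8), we can fix $\Lambda$ so that $t\le\bar u$ for all such $y'$. Then $J'(y)B\le T$ entrywise.

We claim that the remainder in (2.4) satisfies

$$0\le\mathcal R\le CE^q\,h^4\rho^{\beta-4}. \tag{4.4}$$

Choose $K$ so that (4.3) implies $t\ge\rho^\beta/2$ wherever $\rho\ge Kh$. At those nodes, (2.2) gives

$$J''(y')\le Ch^6t^{p-2}\le Ch^6\rho^{-\beta-2}.$$

With (4.2) this yields $\mathcal R\le CE^2h^4\rho^{\beta-4}$, and $E^2\le M^{2-q}E^q$.

At a node with $\rho<Kh$ we have $t\le Ch^\beta$, and hence $Dt\le Ct^p$. For $y'>0$ it follows that $y'\asymp t^p\le Ch^{\beta-2}$ and

$$J''(y')\le\frac{-\phi_{tt}(t)}{\phi_t(t)^3}\le Ct^{1-2p}\le C\,(y')^{1/p-2}.$$

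Recall that $J'$ is continuous and vanishes for $y'\le0$. If $p\le1/2$, then $J''\le Ch^{(\beta-2)(1/p-2)}$ between $y$ and $y^*$. If $p>1/2$, then $J'$ is Hölder continuous there with exponent $1/p-1$ and a constant independent of $h$. By (4.2), $|y-y^*|\le CEh^{\beta-2}$. In both cases

$$\mathcal R\le CE^qh^{(\beta-2)/p}=CE^qh^\beta .$$

Since $\rho\asymp h$ at this node, (4.4) is proved.

By (4.1),

$$(I-J'(y)B)Z_{\beta-2}\ge(I-T)Z_{\beta-2}\ge c\,h^4\rho^{\beta-4}.$$

The matrix on the left has a nonnegative inverse. So (2.4) and (4.4) give $0\le U-N(v)\le CE^qZ_{\beta-2}$. $\square$

### 4.2. Middle phase

Let $\sigma=\gamma-\beta+2\in(0,1]$.

**Lemma 4.2.** *For each $M$ there is $C_M$ such that, for all sufficiently small $h$, $\|v-U\|_{h,2}\le M$ implies*

$$\|S^n(v)-U\|_{h,1}\le C_M\,n^{-\sigma/3}\qquad\text{for all } n\ge1.$$

*Proof.* Write $Z=Z_{\beta-2}$. By (3.6), $|v-U|\le M'Z$ with $M'$ independent of $\Lambda$. By (3.8) and Theorem 3.4, we can fix $\Lambda$ so that $U+M'Z\le\bar u$.

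Suppose that $|v-U|\le e\le M'Z$. Then $Te\le M'Z$ by (4.1), so $t=U+Te$ is at most $\bar u$. Therefore

$$Dt+\phi(t)\ge y^*+(D+a_\Lambda)Te=y^*+Be\ge b+Bv,$$

which gives $S(v)\le U+Te$. By convexity of $J$,

$$S(v)\ge U-J'(y^*)Be\ge U-Te .$$

Induction gives

$$|S^n(v)-U|\le M'\,T^nZ. \tag{4.5}$$

Let $K\ge1$. Since $w_\gamma/w_{\beta-2}=(\rho/h)^\sigma$, there is $C'$, independent of $K$, such that $Z\le C'K^{-\sigma}Z_\gamma$ wherever $\rho>Kh$. We claim that, with $c\in(0,1)$ from (4.1),

$$T^nZ\le C'K^{-\sigma}Z_\gamma+(1-cK^{-2})^nZ. \tag{4.6}$$

This is clear for $n=0$. Where $\rho>Kh$ it holds for every $n$, because $T^nZ\le Z$. Where $\rho\le Kh$, apply $T$ to the inequality for $n-1$. At these nodes (4.1) gives $TZ_\gamma\le Z_\gamma$ and $TZ\le(1-cK^{-2})Z$, which proves (4.6).

Both $Z$ and $Z_\gamma$ are at most $Cw_{\beta-1}$, because $\gamma\le\beta-1$. The lemma follows from (4.5) and (4.6) with $K=n^{1/3}$. $\square$

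**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold. For each $M$ there are $h_M>0$ and an integer $n_M$ with the following property. If $h\le h_M$ and $\|v_0-U\|_{h,1}\le M$, then the Newton iterates (2.3) satisfy*

$$\|v_{n_M+k}-U\|_{h,2}\le2^{-q^k}\qquad\text{for all } k\ge0. \tag{4.7}$$

*Proof.* Let $E_n=\|v_n-U\|_{h,2}$. By Lemma 4.1, $E_1\le M_1$, where $M_1$ does not depend on $h$. By Lemma 2.3, $E_n\le M_1$ for all $n\ge1$. Lemma 4.1 with the bound $M_1$ gives $C_*\ge1$ such that

$$E_{n+1}\le C_*\|v_n-U\|_{h,1}^q\le C_*E_n^q\qquad\text{for } n\ge1. \tag{4.8}$$

Since $S$ preserves order, Lemma 2.3 also gives

$$S^n(v_1)\le v_{n+1}\le U .$$

So $\|v_{n+1}-U\|_{h,1}\le Cn^{-\sigma/3}$ by Lemma 4.2, and $E_{n+2}\le Cn^{-q\sigma/3}$ by (4.8).

Put $\hat E_n=C_*^{1/(q-1)}E_n$. We can choose $n_M\ge1$, independently of $h$, so that $\hat E_{n_M}\le1/2$. By (4.8), $\hat E_{n+1}\le\hat E_n^{\,q}$, and (4.7) follows. $\square$

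### 4.3. Nested iteration

We transfer a function $v$ on $\Omega_{2h}$ to $\Omega_h$ by

$$\Pi v(x)=\sum_{x'}\pi(x,x')v(x'),\qquad \pi\ge0,\qquad\sum_{x'}\pi(x,x')=1. \tag{4.9}$$

The sum is over points $x'\in\Omega_{2h}\cup\partial\Omega$ within a fixed multiple of $h$ from $x$, with $v=g$ on $\partial\Omega$. We call $\Pi$ *linearly exact* if $\sum_{x'}\pi(x,x')x'=x$.

Consider mesh widths $h_0,h_0/2,h_0/4,\dots$, and write $U_h$ for the discrete solution on $\Omega_h$. On the coarsest mesh we require a vector $v^{h_0}$ with

$$\|v^{h_0}-U_{h_0}\|_{h_0,2}\le1/2. \tag{4.10}$$

By Lemma 2.3, Newton's method produces one from any initial iterate, at a cost that does not depend on the number of levels.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\Pi$ be as in (4.9). There are $h_*>0$ and integers $n_*$ and $\nu$ such that the following statements hold on every level $h<h_0$, provided $h_0\le h_*$ and (4.10) holds.*

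1. *If $v^h=N^{n_*}(\Pi v^{2h})$ on each level, then for all $k\ge0$*
$$|N^k(v^h)-U_h|\le2^{-q^k}h^2\rho^{\beta-2}.$$
2. *If $\Pi$ is linearly exact and $v^h=N(S^\nu(\Pi v^{2h}))$ on each level, then*
$$|v^h-U_h|\le\tfrac12h^2\rho^{\beta-2}.$$

*In both cases $|v^h-u|\le Ch^2\rho^{\beta-2}$.*

*Proof.* Suppose that $\|v^{2h}-U_{2h}\|_{2h,2}\le1/2$, and write

$$\Pi v^{2h}-U_h=(\Pi v^{2h}-\Pi u)+(\Pi u-u)+(u-U_h).$$

By Theorem 3.4 on the two meshes, the first and third terms are at most $Ch^2\rho^{\beta-2}$ in absolute value. By Lemma 3.1, the second is at most $Ch\rho^{\beta-1}$. It is at most $Ch^2\rho^{\beta-2}$ if $\Pi$ is linearly exact.

So there is $M$, independent of the level and of the number of steps taken, such that

$$\|\Pi v^{2h}-U_h\|_{h,1}\le M .$$

The same bound holds in $\|\cdot\|_{h,2}$ if $\Pi$ is linearly exact.

For part 1, take $n_*=n_M$ in Theorem 4.3. For part 2, Lemmas 4.2 and 4.1 give $\|v^h-U_h\|_{h,2}\le C\nu^{-q\sigma/3}$, which is at most $1/2$ for large $\nu$. In either case the supposition holds on the next level, and induction completes the proof of both parts. The last assertion follows from Theorem 3.4. $\square$

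If $\Omega_h$ has $\asymp h^{-d}$ nodes, the dimensions of all the linear systems solved in computing $v^h$ add up to $O(h^{-d})$. Reducing the algebraic error to $\varepsilon h^2\rho^{\beta-2}$, for $\varepsilon<1/2$, takes at most $\lceil\log_q\log_2(1/\varepsilon)\rceil$ further solves in part 1.

## 5. Examples

### 5.1. Mesh dependence

The weight in the hypothesis of Theorem 4.3 cannot be dropped.

**Proposition 5.1.** *Let Assumptions 2.1 and 2.2 hold, let $\Gamma\ne\emptyset$, and let $f=0$ near $\Gamma$. There are $c,K>0$ such that, whenever $Kh\le t\le1/K$, the initial iterate $v_0=\max(U-t^\beta,0)$ satisfies*

$$\|v_0-U\|_\infty\le t^\beta,\qquad\|v_n-U\|_\infty\ge c\,t^\beta\quad\text{for all }n\le c\,t/h .$$

*Proof.* Fix $x_0\in\Gamma$. By Lemma 3.1 and Theorem 3.4, $U(x)\le C(|x-x_0|+h)^\beta$. For a small $c_0$ and large $K$, both $v_0$ and $b$ therefore vanish on $\mathcal B(x_0,c_0t)$.

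If $v_n$ vanishes on the stencil of a node in this ball, then $y=0$ at that node. Since $J(0)=J'(0)=0$, (2.3) gives $v_{n+1}=0$ there. Hence $v_n=0$ on $\mathcal B(x_0,c_0t/2)$ for $n\le c_0t/(2C_0h)$.

By (3.10) with $R=c_0t/4$, the smaller ball contains a node with $r\ge ct$ if $K$ is large. At that node (3.9) gives $U\ge ct^\beta$. $\square$

With $t$ fixed, the proposition shows that every ball about $U$ of fixed radius in the maximum norm contains initial iterates that need at least $c/h$ steps. With $t=h^{1-p}$, the initial error is at most $h^2$, and the error remains of that order for $ch^{-p}$ steps.

### 5.2. Particular problems

The three-point scheme for $-u''+\lambda u^p=0$ with positive boundary values satisfies our assumptions. For the auxiliary variable of [8], the argument used for the second bound in (3.9) gives

$$|U^p-u^p|\le Ch^2\rho^{\beta-4}.$$

This bound is uniformly of second order exactly when $p\ge1/2$. That agrees with the computations in [8, §5.3], where the first step on each level decreases like $h^2$ for $p=1/2$ and more slowly for $p=0.1$.

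In the unit ball of $\mathbb R^d$, the function

$$u=\big(\beta(\beta+d-2)\big)^{-1/(1-p)}|x|^\beta$$

solves $\Delta u=u^p$ with constant positive boundary values. Its dead core is a single point, at which the free boundary is singular. Theorems 3.4 and 4.4 apply without change.

The laws $\lambda(x)t^p$ with $\lambda$ smooth and positive, $t^p+t$, and $t^p/(1+t^p)$ all satisfy parts 2 and 3 of Assumption 2.1. A backward Euler step of length $\delta$ for the porous medium equation $\partial_t(u^p)=\Delta u$ has the form (1.1) with $\phi(u)=u^p/\delta$. Our results apply to that step, with constants depending on $\delta$, if the density $u^p$ at the old time is smooth and the new solution has compact support in $\Omega$.
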